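# Two Hidden Layers Make ReLU Networks Hard to Learn from Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Every ReLU network with one hidden layer can be learned in polynomial time under Gaussian inputs if the learner may query it. Sufficiently deep networks cannot, under cryptographic assumptions. We show that hardness begins at two hidden layers. In every fixed dimension $d$, and under every input distribution with a density, a polynomial-time learner needs $n^{d-o(1)}$ queries to learn an $n$-Lipschitz network with two hidden layers and $n$ neurons. Grid search attains this exponent. The result follows from any one of three assumptions, among them the existence of pseudorandom functions in $\mathsf{ACC}^0$ with quasi-polynomial security, and the security of Goldreich's generator on expanders. The main step is unconditional: we store a long truth table in a small network so that each query, at any real point, reveals at most one entry.

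## 1 Introduction

A learner that chooses the inputs to a ReLU network sees more than one that receives random examples. The network is piecewise linear, so queries can locate the points where a neuron switches on and measure how the gradient changes there. For one hidden layer this gives a polynomial-time learning algorithm under Gaussian inputs, with no nondegeneracy conditions (Chen et al., 2021).

The depth at which such guarantees end determines whether query access is always enough to copy a model. They do end, since deep networks can evaluate pseudorandom functions (Chen et al., 2022). But that argument spends one layer rounding the input to bits and several more on the pseudorandom function. Two hidden layers have remained open.

In this work, we prove conditional hardness for two hidden layers. The obstacle is that a second-layer neuron exposes its preactivation wherever its switching is visible. Even a tiny approximation error in the first layer can therefore disclose the secret weights. We build a first layer that computes exactly wherever it can be observed.

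Our results are as follows:

- We prove that two hidden layers can store any Boolean function from a broad class on a grid, so that each query reveals at most one of its values.
- Under any one of three cryptographic assumptions, we deduce that efficient learners need $n^{d-o(1)}$ queries. The exponent is optimal.
- For three hidden layers, we obtain the same bound from any pseudorandom generator with constant locality and polynomial stretch.

To our knowledge, no superpolynomial lower bound was known for query learning of two-hidden-layer networks under Gaussian inputs. Ours holds for polynomially bounded weights and improper learners, and it rules out any constant improvement on the trivial error bound.

## 2 Related work

Milli et al. (2019) and Carlini et al. (2020) extract networks by finding activation boundaries. Chen et al. (2021) learn any one-hidden-layer network under Gaussian inputs, in time polynomial in the dimension, width, weight bounds and inverse accuracy. Daniely and Granot (2023) give a polynomial-time algorithm for two hidden layers under general-position and width restrictions.

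Daniely and Vardi (2021) and Chen et al. (2022) prove hardness from random Gaussian examples, the latter for two hidden layers. Chen et al. (2022) also allow queries, for networks deeper than a threshold circuit that computes a pseudorandom function. We take from these papers the device of forcing the output to zero where rounding fails; see also Gerault et al. (2025). Neutralizing queries with a pseudorandom truth table of polynomial length goes back to Kharitonov (1993).

We use the circuit normal forms of Valiant (1977), Yao (1990), and Beigel and Tarui (1994). Applebaum and Raykov (2016) build pseudorandom functions from the generator of Goldreich (2000). Oliveira et al. (2019) study that generator on expanders with simple neighbor functions, and Appendix C constructs an expander of this kind.

## 3 Theoretical framework

Let $\mathcal N_k(d,n)$ consist of the $n$-Lipschitz functions $\mathbb R^d\to[-1,1]$ computed by ReLU networks with $k$ hidden layers, an affine output, at most $n$ hidden neurons, and rational weights and biases of absolute value at most $n$. We write $[t]_+=\max(t,0)$. Constants may depend on $d$.

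### 3.1 Learning from queries

A learner is a randomized algorithm that receives $n$, submits rational points $x$, and obtains $f(x)$ exactly. It outputs a Boolean circuit $h$ that reads finitely many binary digits of an input and returns a rational number. Its *error* under a distribution $\mu$ is $\mathbb E(h(X)-f(X))^2$, averaged over $X\sim\mu$ and the learner's coins. The hypothesis $h=0$ has error at most $1$.

### 3.2 Pseudorandomness

We call an object *secure* against a class of circuits if every sequence of circuits in the class distinguishes it from uniform with advantage $o(1)$. Any one of the following assumptions suffices.

**(A1) Constant depth.** There is a keyed family of functions $\{0,1\}^\lambda\to\{0,1\}$ in $\mathsf{ACC}^0$ that is secure against oracle circuits of size $2^{(\log\lambda)^K}$ for every $K$. Here $\mathsf{ACC}^0$ denotes circuits of polynomial size and constant depth, with AND, OR, NOT and counting gates of a fixed modulus.

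**(A2) Linear size.** There is a keyed family $\{0,1\}^\lambda\to\{0,1\}$ with fan-in-two circuits of size $O(\lambda)$ and depth $O(\log\lambda)$ that is secure against oracle circuits of size $2^{\gamma\lambda}$ for some $\gamma>0$.

**(A3) Goldreich's generator on expanders.** Call a hypergraph on $N$ vertices, whose edges are ordered $D$-tuples of distinct vertices, *expanding* if any $r\le N^{0.99}$ edges cover at least $0.9Dr$ vertices. For every $a>1$ there are arbitrarily large $D$, each with a predicate $P:\{0,1\}^D\to\{0,1\}$, such that the following holds. On every sequence of expanding hypergraphs with $N\to\infty$ and at most $N^a$ edges, the string $(P(\omega|_e))_e$, for uniform $\omega\in\{0,1\}^N$, is secure against polynomial-size circuits.

We discuss these assumptions in §5.2.

### 3.3 Main result

**Theorem 1 (Two hidden layers are hard to learn).** *Assume (A1), (A2) or (A3). Fix $d\ge2$, a distribution $\mu$ on $\mathbb R^d$ with a density, and $\delta\in(0,1)$. No learner that runs in time polynomial in $n$ and makes at most $n^{d-\delta}$ queries has error at most $1-\delta$ on all of $\mathcal N_2(d,n)$ for all large $n$.*

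In particular, no algorithm learns two-hidden-layer networks under Gaussian inputs to error $1/2$ in time $C(d)\,n^K$, for any function $C$ and constant $K$. To see this, take $d>K+1$ and $\delta=1/2$.

We prove the theorem in §5.1. For intuition, divide a cube into $B^d$ cells and give each a pseudorandom sign. The network must produce these signs with about $B$ neurons and has no layer to spare for identifying the cell. We name each cell by its residues modulo many small primes. Any function of a few residues is a sum of univariate functions of linear forms with small integer coefficients. One layer evaluates these exactly once the position of the input inside its cell is roughly known. The second layer tries all such positions in parallel.

## 4 Construction

Let $p_1<\dots<p_c$ be the first $c$ primes, and set
$$B=p_1\cdots p_c,\qquad Y=\{0,\dots,B-1\}^d,\qquad b=d\lceil\log_2p_c\rceil,\qquad m=cb.$$
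We view $z\in\{0,1\}^m$ as $c$ *blocks* of $b$ bits. For $y\in Y$, let block $i$ of $z(y)$ encode $y\bmod p_i$. The map $y\mapsto z(y)$ is injective by the Chinese remainder theorem. For large $c$ we have $p_c\le c^2$ and $B\ge c!$, so
$$p_c^{\,c}\le B^3,\qquad B^d\le2^m\le B^{3d},\qquad c=\Theta(m/\log m).\tag{1}$$

A function $g:\{0,1\}^m\to\mathbb Z$ is *$(k,W)$-local* if $g=\sum_Sg_S$, where $S$ ranges over sets of at most $k$ blocks, each $g_S$ is integer-valued and depends only on the blocks in $S$, and $\sum_S\|g_S\|_\infty\le W$. Its square is then $(2k,W^2)$-local.

A function $F:\{0,1\}^m\to\{0,1\}$ is *$\eta$-simple* if
$$F(z)=\sum_{t=1}^T\mathbf 1[g_t(z)=0],\qquad T\le2^{\eta m},\tag{2}$$
where each $g_t$ is nonnegative and $(\eta c,2^{\eta m})$-local. Fix such an $F$, with $\eta\in(0,1)$, and put
$$A=\lceil p_c^{\eta c}\rceil,\quad W=\lceil2^{\eta m}\rceil,\quad L=2dA,\quad M=A^dW+1,\quad R=c,\quad H=R^{d+1}.$$
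We use the coordinates $u_i=B(x_i+R)/(2R)$. The cube $[-R,R)^d$ becomes the union of the *cells* $y+[0,1)^d$, $y\in Y$.

### 4.1 The first layer

**From residues to linear forms.** The following is a form of inversion for the finite Radon transform (see Matúš and Flusser, 1993). It is proven in Appendix A.

**Lemma 1.** *For each $t$ there are functions $\phi_{t,a}:\mathbb Z\to\mathbb Q\cap[-W,W]$, indexed by $a\in\{0,\dots,A-1\}^d$, such that*
$$g_t(z(y))=\sum_a\phi_{t,a}(a\cdot y)\qquad\text{for all }y\in Y.$$

**From integers to real inputs.** Let $\bar\phi_{t,a}$ be the continuous function that equals $\phi_{t,a}(j)$ on $[j,j+\frac12]$ for $j=0,\dots,dAB$, is linear between these intervals, and is constant beyond them. For each *offset* $o\in\{0,\dots,L-1\}^d$, define
$$U_o=\bigcup_{y\in Y}\Big(y+\frac oL+\Big[0,\frac1L\Big)^d\Big),\qquad G_{o,t}(u)=\sum_a\bar\phi_{t,a}\Big(a\cdot u-\frac{a\cdot o}L\Big).$$
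The sets $U_o$ partition the cube. If $u\in U_o$ lies in cell $y$, then $a\cdot(u-o/L)-a\cdot y$ lies between $0$ and $dA/L=\frac12$. Hence
$$G_{o,t}(u)=g_t(z(y))\ \text{ on }U_o,\qquad |G_{o,t}|\le M-1\ \text{ on }\mathbb R^d.\tag{3}$$

**Recognizing the offset.** For $e\in\{0,\dots,L-1\}$, consider the open intervals $(j+\frac eL,\,j+\frac{e+1}L)$, $j=0,\dots,B-1$. Let $\psi_e:\mathbb R\to[0,1]$ equal $1$ outside them. Inside each, let it equal $0$ at distance at least $1/(LH)$ from both endpoints, and interpolate linearly in between. Set
$$\theta_o(u)=1-M\sum_{i=1}^d\psi_{o_i}(u_i).$$
Then
$$\theta_o\le1\ \text{ on }\mathbb R^d,\qquad\theta_o\le1-M\ \text{ outside }U_o.\tag{4}$$

**Counting neurons.** Each $G_{o,t}$ is an affine function of the neurons $[a\cdot u-j/L]_+$ with $0\le j\le3dABL$. The functions $\theta_o$ need $O(BL)$ further neurons of the form $[u_i-s]_+$. Together these neurons form the first layer, which does not depend on $F$.

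### 4.2 The second layer

The network computes
$$f=\sum_o\Big(2\sum_{t=1}^T[\theta_o-G_{o,t}]_+-[\theta_o]_+\Big).\tag{5}$$

**Wrong offsets contribute nothing.** Outside $U_o$, equations (3) and (4) give $\theta_o-G_{o,t}\le0$ and $\theta_o\le0$. All neurons belonging to $o$ then output zero.

**The right offset reveals one bit.** If $u\in U_o$ lies in cell $y$, then $G_{o,t}(u)$ is the nonnegative integer $g_t(z(y))$. Since $\theta_o\le1$,
$$[\theta_o-G_{o,t}]_+=[\theta_o]_+\,\mathbf 1[g_t(z(y))=0].$$
Summing with (2), we find that $f$ vanishes outside the cube and that
$$f=\big(2F(z(y))-1\big)\,\tau\ \text{ on cell }y,\qquad\text{where }\tau=\sum_o[\theta_o]_+.\tag{6}$$
This holds at every real point, and $\tau$ does not depend on $F$. In particular, the boundaries between the linear regions of $f$ are the same for every $F$.

## 5 Discussion

### 5.1 Correctness and query complexity

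Consider a sequence of grids with $B^d$ equal cells in $[-R,R)^d$, where $R\to\infty$ and $R=B^{o(1)}$. A *mask* is a function $\tau:\mathbb R^d\to[0,1]$ that vanishes outside the cube, equals $1$ on the cube except on a set of volume $o(1)$, and can be evaluated exactly at a rational point by circuits of size polynomial in $B$ and the length of the point. For $\sigma\in\{\pm1\}^Y$, let $f_\sigma$ equal $\sigma(y)\tau$ on cell $y$ and $0$ outside the cube.

**Theorem 2 (Networks store simple functions).** *There is a constant $C$, depending only on $d$, such that for every $\eta\in(0,1)$ and all large $c$ the function $\tau$ in (6) is a mask, and*
$$f_\sigma\in\mathcal N_2\big(d,\lceil B^{1+C\eta}\rceil\big)$$
*whenever $\sigma(y)=2F(z(y))-1$ for an $\eta$-simple $F$. The network has at most $B^{1+C\eta}$ parameters, each of $O(\log B)$ bits.*

Theorem 2 is unconditional, and Appendix A completes its proof. The assumptions enter only through the next lemma, proven in Appendices B and C.

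**Lemma 2 (Simple functions can be pseudorandom).** *Assume (A1), (A2) or (A3), and fix $\eta>0$ and $K\ge1$. For all large $c$ there is a distribution on $\eta$-simple functions whose truth tables are secure against circuits of size $2^{Km}$.*

The last ingredient is proven in Appendix D.

**Lemma 3 (Learners give distinguishers).** *Fix $d,\mu,\delta$ as in Theorem 1, a sequence of masks, and $n=n(B)$ with $n^{d-\delta}=O(B^{d-\delta/2})$. For every polynomial-time learner making at most $n^{d-\delta}$ queries, there is a constant $K$ with the following property. If the learner has error at most $1-\delta$ on $f_\sigma$ for all $\sigma$ in the support of a distribution, then circuits of size $B^K$ distinguish that distribution from uniform with advantage at least $\delta/4-o(1)$.*

*Proof of Theorem 1.* Suppose such a learner exists. Choose $\eta$ with $(1+C\eta)(d-\delta)\le d-\delta/2$, and let $n=\lceil B^{1+C\eta}\rceil$. Take $K$ from Lemma 3, and draw $F$ from the distribution of Lemma 2. By Theorem 2, the learner succeeds on the resulting $f_\sigma$. Since $y\mapsto z(y)$ is injective, a uniform truth table would give a uniform $\sigma$. Lemma 3 therefore distinguishes $F$ from uniform with circuits of size $B^K\le2^{Km}$, a contradiction. ∎

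The exponent $d$ is optimal. Given $\varepsilon>0$, query a grid of spacing $\varepsilon/(n\sqrt d)$ in a cube of mass at least $1-\varepsilon$, and predict from the nearest grid point. This learns any $n$-Lipschitz function with values in $[-1,1]$ to error $O(\varepsilon)$ with $O(n^d)$ queries.

The obstruction is computational. The networks in Theorem 2 have descriptions of $O(n\log n)$ bits, so $O(n\log n)$ random examples suffice for constant error if time is unlimited.

### 5.2 Assumptions

Some assumption is necessary. If $\mathsf P=\mathsf{NP}$, one can fit a network with $O(\log n)$-bit weights to $O(n^2\log n)$ examples in polynomial time.

Boneh et al. (2018) propose a depth-three candidate for (A1) and conjecture exponential security, far more than we need. They also propose a linear-size candidate with exponential security; (A2) asks in addition for logarithmic depth. Assumption (A3) is the version with constant locality and polynomial security of the expander-based assumption of Applebaum and Raykov (2016). It is stronger than the random-hypergraph assumption of Daniely and Vardi (2021). We do not know how to derive Theorem 1 from the latter, or from lattice assumptions.

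### 5.3 Other architectures

With one more layer, a generic assumption suffices. It is among those used by Jain et al. (2021).

**Theorem 3 (Three hidden layers).** *Suppose that for some $\gamma>0$ there is a generator from $N$ to $N^{1+\gamma}$ bits in which each output depends on $O(1)$ inputs, and against which polynomial-size circuits have negligible advantage. Then the conclusion of Theorem 1 holds for $\mathcal N_3(d,n)$.*

The proof is in Appendix E. Both theorems extend to a leaky ReLU $\rho$ with fixed rational slope $\alpha\in(0,1)$, since $\rho(t)+\alpha\rho(-t)=(1-\alpha^2)[t]_+$.

## 6 Conclusion

Under any of (A1)–(A3), polynomial-time query learning of ReLU networks under Gaussian inputs stops at one hidden layer. With two, an efficient learner needs essentially as many queries as it would for an arbitrary function with the same Lipschitz constant.

Our networks rely on exact cancellations, so the result concerns the worst case and is compatible with algorithms for networks in general position. It shows that some such restriction is needed. Weakening the assumption for two hidden layers to that of Theorem 3 remains open.

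## A Proofs of Lemma 1 and Theorem 2

**Lemma 1.** For a prime $p$, let $\rho_p(j)=1$ if $p\mid j$, and $\rho_p(j)=-1/(p-1)$ otherwise. Let $a$ be uniform in $\mathbb Z_p^d$. If $y\not\equiv0\pmod p$, then $a\cdot y$ is uniform, so $\mathbb E_a\rho_p(a\cdot y)=0$. If $y\equiv0$, the expectation is $1$. For squarefree $q$, put $\rho_q=\prod_{p\mid q}\rho_p$. The Chinese remainder theorem gives
$$\mathbf 1[y\equiv0\bmod q]=q^{-d}\sum_{a\in\{0,\dots,q-1\}^d}\rho_q(a\cdot y).$$

Consider a term $g_S$ of $g_t$, and let $q=\prod_{i\in S}p_i\le A$. Then $g_S(z(y))=\tilde g_S(y\bmod q)$ for a function $\tilde g_S$ on $\mathbb Z_q^d$. Applying the identity to $y-v$ for each $v\in\mathbb Z_q^d$ gives
$$g_S(z(y))=\sum_{a\in\{0,\dots,q-1\}^d}\ q^{-d}\sum_{v\in\mathbb Z_q^d}\tilde g_S(v)\,\rho_q(a\cdot y-a\cdot v).$$
The summand indexed by $a$ is a rational-valued function of $a\cdot y$, bounded by $\|g_S\|_\infty$. Summing these functions over $S$ defines $\phi_{t,a}$. All denominators divide $B^d\prod_i(p_i-1)$. ∎

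**Theorem 2.** By (4), the functions $[\theta_o]_+$ take values in $[0,1]$ and vanish outside the disjoint sets $U_o$. So $\tau$ takes values in $[0,1]$ and vanishes outside the cube. It equals $1$ on all but a fraction $2d/H$ of the cube, and the exceptional set has volume at most $(2R)^d\,2d/H=O(1/c)$ in the $x$ coordinates. To evaluate $\tau$, find the offset and evaluate one $\theta_o$. Finally, $R=c\le\log_2B$. Thus $\tau$ is a mask, and by (6) the network (5) computes $f_\sigma$.

By (1), each of $A,W,L,M,T$ is at most $B^{O(\eta)}$, and $H=B^{o(1)}$. The layers have $O(A^{d+1}BL)$ and $L^d(T+1)$ neurons. Hence the numbers of neurons and of parameters are at most $B^{1+O(\eta)}$.

As functions of $x$, the first-layer neurons have weights and biases of size $O(AB)$. The second-layer weights are slope changes of the functions $\bar\phi_{t,a}$ and $M\psi_e$, so they are $O(MLH)$. The second-layer biases are $O(M)$, and the output weights are $2$ and $-1$. All these numbers are rationals of $O(\log B)$ bits.

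The function $f$ is continuous and piecewise linear, and its gradient is almost everywhere $0$ or $\pm\nabla\theta_o$. Its Lipschitz constant in $x$ is therefore $O(BMLH)\le B^{1+O(\eta)}$. The constants in all these exponents depend only on $d$. ∎

## B Proof of Lemma 2 under (A1) or (A2)

In both cases, let $F(z)$ be the keyed function evaluated on $z$ padded with zeros to length $\lambda$. A circuit of size $2^{Km}$ that reads the truth table of $F$ yields an oracle circuit of size at most $2^{(K+2)m}$.

**Under (A1).** We use the theorem of Yao (1990) and Beigel and Tarui (1994). For each depth and modulus there is a constant $e\ge1$ such that, for large $s$, every $\mathsf{ACC}^0$ circuit of size at most $s$ computes a function $\Phi(Q(z))$. Here $\Phi:\mathbb Z\to\{0,1\}$, and $Q$ is an integer polynomial of degree at most $(\log s)^e$ with coefficients bounded by $2^{(\log s)^e}$.

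Take $\lambda=2^{\lceil m^{1/(4e)}\rceil}$. Then $2^{(K+2)m}$ is quasi-polynomial in $\lambda$, so $F$ is secure. For large $m$, the polynomial $Q$ has degree at most $m^{1/3}=o(c)$, and the absolute values of its coefficients sum to some $V=2^{o(m)}$. The functions $(Q-v)^2$, for integers $|v|\le V$ with $\Phi(v)=1$, give a representation (2). So $F$ is $\eta$-simple for large $c$.

**Under (A2).** Take $\lambda=\lceil(K+2)/\gamma\rceil m$, where we may assume $\gamma\le1$. Then $F$ is secure. Valiant (1977) shows that from a fan-in-two circuit of size $O(\lambda)$ and depth $O(\log\lambda)$ one can remove $O(\lambda/\log\log\lambda)$ wires so that the remaining depth is at most $\frac12\log_2\lambda$.

Assign values $v$ to the removed wires. Each gate then depends on at most $\sqrt\lambda=o(c)$ input bits. Let $g_v(z)$ count the removed wires whose source disagrees with the assigned value, plus one if the output is $0$. By induction along the circuit, for each $z$ exactly one $v$ has no disagreement, namely the true wire values. So $F=\sum_v\mathbf 1[g_v=0]$. There are $2^{o(m)}$ terms, and each $g_v$ is nonnegative and $(\sqrt\lambda,O(\lambda))$-local. Thus $F$ is $\eta$-simple for large $c$. ∎

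## C Proof of Lemma 2 under (A3)

We construct an expanding hypergraph with one edge for each $z\in\{0,1\}^m$. Each vertex of the edge will be determined by a short hash of $z$ together with a small fraction of its blocks. The argument passes back and forth between expansion and independence, as in Christiani et al. (2015).

It suffices to obtain $17\eta$-simple functions when $1/\eta\ge20$ is an integer. Choose constants $s$ and $\ell$ such that
$$(1-\eta/2)^s+(2/\eta)(1-\eta)^s\le0.04$$
and $\kappa=\eta\ell$ is an integer with $\kappa\ge2s$. Split the blocks into $\ell$ *groups* of at most $\lceil c/\ell\rceil$ blocks each. Write $z=(z^1,\dots,z^\ell)$, and read each $z^i$ as a nonnegative integer below $2^{2m/\ell}$.

Let $\mathcal S=\{1,\dots,\ell\}^{2s}$. For $S\in\mathcal S$, let $z_S$ list the groups named by $S$. It depends on at most $2\eta c$ blocks. Set $N=\lfloor2^{\eta m/\ell}\rfloor$ and $a=2\ell/\eta$, so that $2^m\le N^a$ for large $c$.

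For $Z\subseteq\{0,1\}^m$, let $\nu(Z)=\sum_i|\{z^i:z\in Z\}|$. Call $Z$ *separated* if any two of its members differ in more than $\kappa$ groups. Call it *spread* if it is separated and $\nu(Z')\ge\kappa|Z'|$ for every $Z'\subseteq Z$.

**Spread sets have large projections.** We claim that for spread $Z$ and uniform $S\in\mathcal S$,
$$\mathbb E_S\,|\{z_S:z\in Z\}|\ge0.96|Z|.\tag{7}$$
Suppose $Z$ is nonempty, and let $w_i(z)$ count the members of $Z$ that agree with $z$ in group $i$. Since $\sum_{z\in Z}\sum_i1/w_i(z)=\nu(Z)$, some $z\in Z$ has $\mathbb E_i[1/w_i(z)]\ge\eta$. For this $z$, at least a fraction $\eta/2$ of the groups have $w_i(z)\le2/\eta$.

One of the first $s$ entries of $S$ names such a group, except with probability at most $(1-\eta/2)^s$. At most $2/\eta$ other points then agree with $z$ on those entries. By separation, each of them agrees on the last $s$ entries with probability at most $(1-\eta)^s$. So with probability at least $0.96$, no other point of $Z$ shares the projection $z_S$. Removing $z$ and inducting proves (7).

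**A hash whose small fibers are spread.** Let $q=2^{\lceil8\eta m\rceil}$. For $S\in\mathcal S$, let $E_S$ be independent uniformly random tables with values in $\{0,\dots,q-1\}$. Define
$$h_e(z)=\sum_{i=1}^\ell i^ez^i\quad(0\le e<\kappa),\qquad h_*(z)=\sum_{S\in\mathcal S}E_S(z_S),$$
and let $h=(h_0,\dots,h_{\kappa-1},h_*\bmod q)$. Any $\kappa$ columns of the Vandermonde matrix $(i^e)$ are linearly independent, so every fiber of $h$ is separated.

We claim that with probability $1-o(1)$, every subset of a fiber with at most $N$ points is spread. Otherwise some fiber contains a *critical* set: a separated set $Z$ of size $r\le N$ with $\nu(Z)<\kappa r$, all of whose proper subsets are spread. Being critical does not depend on the tables. Since $\nu(Z)\ge\ell$, we have $r>1/\eta\ge20$.

A critical set is specified by the pattern of equalities in each group and by $\nu(Z)$ group values. The number of critical sets of size $r$ is thus at most
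$$r^{r\ell}\,2^{(2m/\ell)\kappa r}\le2^{3\eta mr}.$$
Apply (7) to $Z$ with one point removed. Some $S$ gives at least $0.96(r-1)\ge r/2+1$ distinct projections. On points with distinct projections, the values of $h_*\bmod q$ are independent and uniform, as one sees by conditioning on all tables except $E_S$. So $Z$ lies in a fiber with probability at most $q^{-r/2}\le2^{-4\eta mr}$. The union bound is $\sum_{r\ge1}2^{-\eta mr}=o(1)$, which proves the claim. Fix tables for which it holds.

**The hypergraph.** Take $D\ge\max(100|\mathcal S|,4000a)$ and $P$ from (A3). Let $S_1,\dots,S_D$ run cyclically through $\mathcal S$, and put $k_j(z)=(h(z),z_{S_j})$. For any $Z$ with $|Z|\le N$, applying (7) within each fiber gives
$$\sum_{j=1}^D|k_j(Z)|\ge0.99D\cdot0.96|Z|\ge0.95D|Z|.$$

Among $N$ vertices choose disjoint sets $V_1,\dots,V_D$ of size $\lfloor N/D\rfloor$. Let $\Gamma_j$ be independent uniformly random functions into $V_j$. The edge of $z$ is $(\Gamma_j(k_j(z)))_{j\le D}$.

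Fix $Z$ of size $r\le N^{0.99}$, and reveal the values $\Gamma_j(k)$, for $k\in k_j(Z)$, one at a time. There are between $0.95Dr$ and $Dr$ of them. Each repeats an earlier value with conditional probability at most $2DN^{-0.01}$. If the edges of $Z$ cover fewer than $0.9Dr$ vertices, there are at least $0.05Dr$ repeats. So expansion fails with probability at most
$$\sum_{r\ge1}N^{ar}\,2^{Dr}\,(2DN^{-0.01})^{0.05Dr}\le\sum_{r\ge1}\big(O(N^{-a})\big)^r=o(1).$$
Fix functions $\Gamma_j$ for which the hypergraph expands. By (A3), for uniform $\omega$, the truth table of
$$F(z)=P\big(\omega_{\Gamma_1(k_1(z))},\dots,\omega_{\Gamma_D(k_D(z))}\big)$$
is secure against circuits of size $2^{Km}\le N^{aK}$.

**The function is simple.** Let $v=(v_0,\dots,v_{\kappa-1},v_*)$ range over integer vectors with $0\le v_e\le\ell^\kappa2^{2m/\ell}$ and $0\le v_*\le|\mathcal S|q$. Write $\bar v$ for $v$ with its last entry reduced modulo $q$, and extend the $\Gamma_j$ arbitrarily where needed. For $\beta\in P^{-1}(1)$, set
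$$g_{v,\beta}(z)=\sum_{e<\kappa}(h_e(z)-v_e)^2+(h_*(z)-v_*)^2+\sum_{j=1}^D\mathbf 1\big[\omega_{\Gamma_j(\bar v,z_{S_j})}\ne\beta_j\big].$$
If $F(z)=1$, exactly one of these functions vanishes at $z$. If $F(z)=0$, none does. There are $O(2^{10\eta m})$ of them, and each is nonnegative and $(4\eta c,O(2^{16\eta m}))$-local. Hence $F$ is $17\eta$-simple for large $c$. ∎

## D Proof of Lemma 3

Given $\sigma$, run the learner on $f_\sigma$. If it exceeds its time or query bound, stop it and take $h=0$. Each answer is computed from $\tau$ and at most one entry of $\sigma$. Clip $h$ to $[-1,1]$, which cannot increase its error. Draw $X\sim\mu$, and let $\sigma(X)$ be the sign of its cell, or $0$ outside the cube. Accept with probability $(1+h(X)\sigma(X))/2$, up to a rounding error of $o(1)$.

Because $\mu$ has a density, sets of volume $o(1)$ have mass $o(1)$, uniformly over such sets. As $R\to\infty$, it follows that $\tau(X)=1$ with probability $1-o(1)$.

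If the learner has error at most $1-\delta$, then
$$2\,\mathbb E[h(X)f_\sigma(X)]\ge\mathbb E f_\sigma(X)^2-(1-\delta)=\delta-o(1).$$
The test then accepts with probability at least $\frac12+\frac\delta4-o(1)$.

If $\sigma$ is uniform, then conditionally on the learner's coins and answers, the signs of all unqueried cells are still uniform. The queried cells have total volume $O(B^{d-\delta/2})(2R/B)^d=o(1)$. So $\mathbb E[h(X)\sigma(X)]=o(1)$, and the test accepts with probability $\frac12+o(1)$.

By averaging, we can fix $X$ and all coins while keeping this advantage. The test uses only the cell of $X$ and polynomially many of its digits. Since $n$ is polynomial in $B$, the test is a circuit of size $B^K$, with $K$ independent of the distribution of $\sigma$. ∎

## E Proof of Theorem 3

Compose the generator with itself a constant number of times and truncate. This gives a generator from $N$ to $B=N^d$ bits with constant locality $D$. Its output $j$ is a predicate $P_j$ applied to seed positions $\Gamma_1(j),\dots,\Gamma_D(j)\in\{0,\dots,N-1\}$.

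Start with a uniform $d$-dimensional array $\omega$ of side $N$. Apply the generator to every line in the first direction, then to every line in the second, and so on. By a hybrid argument over these polynomially many applications, the resulting table $F:Y\to\{0,1\}$ is secure against polynomial-size circuits.

The entry $F(y)$ is a fixed Boolean function $\Psi$ of constantly many bits. These are the truth tables of $P_{y_1},\dots,P_{y_d}$, and the entries of $\omega$ at the addresses
$$\alpha_J(y)=\sum_{i=1}^dN^{i-1}\Gamma_{J_i}(y_i)\in\{0,\dots,B-1\},\qquad J\in\{1,\dots,D\}^d.$$

Take $R=\lceil\log_2B\rceil$ and $H=R^{d+1}$, and use the coordinates $u$ of §4. Call $u$ *inner* if each coordinate lies in one of the intervals $[j+\frac1H,\,j+1-\frac1H]$, $0\le j<B$. Let $\psi:\mathbb R\to[0,1]$ equal $1$ outside these intervals, equal $0$ on each $[j+\frac2H,\,j+1-\frac2H]$, and interpolate linearly in between. Put $\theta=1-\sum_i\psi(u_i)$. Then $\tau=[\theta]_+$ is a mask.

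On inner points, any function of $y_i$ agrees with a piecewise linear function of $u_i$ with $2B$ breakpoints. So a first layer of $O(B)$ neurons computes $\theta$, the addresses, and the predicate bits. The second layer applies the piecewise linear interpolant of $\omega$ to each address, and copies the other quantities using $t=[t]_+-[-t]_+$.

We now have a vector $\xi(u)$ that equals the argument of $\Psi$ on inner points and has entries in $[0,1]$ everywhere. For a Boolean vector $w$, the distance $\|\xi-w\|_1$ is therefore an affine function of $\xi$. With a third hidden layer, the network outputs
$$2\sum_{w\in\Psi^{-1}(1)}\big[\theta-\|\xi-w\|_1\big]_+-[\theta]_+.$$
This equals $(2F(y)-1)\tau$ on inner points. Elsewhere $\theta\le0$, so both the output and $\tau$ vanish.

The network has $O(B)$ neurons, and its weights, biases and Lipschitz constant are $O(BH)$. It thus belongs to $\mathcal N_3(d,n)$ with $n=B^{1+o(1)}$. By Lemma 3, a learner as in Theorem 1 would distinguish $F$ from uniform, a contradiction. ∎
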